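# Learning Geometric Patterns Without Geometry

Claude

*Autonomous unpublished manuscript*

### Abstract

*A geometric pattern accepts a bag of $n$ points if $k$ hidden components cover the bag and each component meets it. The known efficient algorithms for learning patterns depend on the geometry of the components. We ask what can be done when only their VC-dimension is bounded. For every class of components that has finite VC-dimension and an efficient consistent hypothesis finder, we learn patterns in time polynomial in $k$ and $n$ from $k^{O(\log k)}\log n$ examples at fixed accuracy. The number of examples is also at most $\mathrm{poly}(k)\,n^{\gamma}$ for every fixed $\gamma>0$, and it falls to $\mathrm{poly}(k)\log n$ for classes of finite Littlestone dimension. The algorithms have agnostic guarantees, and they apply to classes for which we prove that no small decomposition into regions exists. The main idea is to shrink a bag repeatedly along paths of low crossing number while keeping a point that witnesses its label.*

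## 1. Introduction

Suppose a program must recognize a familiar place from a large collection of observed features. The place has $k$ characteristic parts. A collection is accepted if every part is seen and every feature belongs to some part. One stray feature among millions is enough for rejection, and the training data do not say which feature was responsible.

When the features are points and the parts are simple shapes, this is the problem of learning *geometric patterns*. Goldberg, Goldman and Scott [13] studied it on the line, and Goldman, Kwek and Scott [14] for boxes in a discretized space. Scott [20] extended their approach to boxes, ellipsoids and cross-polytopes in $\mathbb R^d$, and remarked that other convex shapes of bounded complexity can be treated in the same way. The last two papers cut the space outside the components into regions and run Winnow on attributes of the form "this region contains a point of the bag." For boxes, $(2k+1)^d$ regions suffice. For general shapes, the bound in [20] on the number of relevant regions grows polynomially with the number of sampled points.

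The first half of Scott's construction uses only two facts about the components: their VC-dimension is finite, and a consistent component can be found efficiently. Geometry enters when the regions are formed. We ask whether it is needed at all. Many classes have the first two properties without being shapes in a fixed-dimensional real space. Examples are balls in planar graphs [6], which give Hausdorff-distance patterns on a road map, and algebraic curves of bounded degree over finite fields.

Earlier work settles some related cases. For bags of one point, Bshouty et al. [8] learn any Boolean combination of such components in polynomial time; see also Ben-David, Bshouty and Kushilevitz [4]. For large bags, Sabato and Tishby [19] showed that the sample complexity of multiple-instance learning is logarithmic in $n$ for every VC class. Attaining this by exhaustive search takes time $n^{O(k)}$ for patterns. Their boosting reduction needs a learner for the instance-level class, and its guaranteed advantage decays like $1/n$, which leads to a sample bound polynomial in $n$. Semialgebraic components admit decompositions into $\mathrm{poly}(k)$ simple regions [9], as do the families definable in distal structures [11]. General VC classes do not.

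We show that polynomial time and logarithmic dependence on $n$ can be achieved together without any decomposition. At fixed accuracy our algorithm uses $k^{O(\tau)}\log n$ examples, where

$$
\tau=\min\left\{\log k,\ \log\left(2+\frac{\log n}{\log k}\right)\right\}. \tag{1}
$$

The exponent of its running time does not depend on $k$. For arbitrary labels, its error is within a factor $k^{O(\tau)}$ of the best pattern's, up to an additive $\epsilon$. For classes of finite Littlestone dimension we replace $\tau$ by a constant. These include lines over finite fields, for which we show that no small family of region attributes can represent all patterns. We do not know whether $\tau$ can be replaced by a constant for every VC class.

Our algorithm orders each bag along a path of low crossing number, a tool from range searching due to Chazelle and Welzl [10]. Where the path moves from a covered point to an uncovered one, it crosses a target component. Guessing that component leaves only $n^{1-\Omega(1)}$ candidates for the uncovered point, and we repeat on those. The number of rounds is not constant. However, each guess has to be right only on the surviving points, so the guesses become geometrically shorter and all of them can be tried in polynomial time. Moran et al. [18] used a different recursion of doubly logarithmic depth for teaching and sample compression.

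## 2. Agnostic Learning Model and Boosting

Examples $(P,y)$ with $y\in\{-1,+1\}$ are drawn independently from an unknown distribution. The *error* of a hypothesis $h$ is $\mathrm{err}(h)=\Pr[h(P)\ne y]$, and its *correlation* is $\mathbb E[yh(P)]$. A hat denotes the same quantity on a sample. We write $\mathrm{opt}$ for the infimum of the error over all patterns. The learner's hypothesis need not be a pattern, but it must be computable in polynomial time. Logarithms have base 2, we take $k,n\ge2$ and $\epsilon,\delta\le 1/2$, and we make the usual measurability assumptions.

Let $\Pi_H(s)$ be the largest number of labelings that a class $H$ induces on $s$ examples. For a sample of size $m$, the Vapnik–Chervonenkis inequalities [1] give

$$
\Pr\big[\exists h\in H:\ |\mathrm{err}(h)-\widehat{\mathrm{err}}(h)|>a\big]\le 4\Pi_H(2m)e^{-ma^2/8}, \tag{2}
$$

$$
\Pr\big[\exists h\in H:\ \mathrm{err}(h)>2\,\widehat{\mathrm{err}}(h)+a\big]\le 4\Pi_H(2m)e^{-ma/4}. \tag{3}
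$$

We combine weak hypotheses by smooth boosting.

**Theorem 1** [3] *There is an algorithm that takes $m$ labeled examples and $\alpha,\theta\in(0,1)$ and runs for $O(\theta^{-2}\log(2/\alpha))$ rounds of polynomial time each. In every round it presents a distribution that gives each example weight at most $1/(\alpha m)$. If it always receives a hypothesis of correlation at least $\theta$ under that distribution, then the majority vote of these hypotheses errs on at most $\alpha m$ examples.*

## 3. The Class of Patterns over a Set System

Let $X$ be any set, and let $\mathcal C$ be a family of subsets of $X$, called *components*, of VC-dimension at most a constant $v\ge1$. We assume that membership in a component can be tested in polynomial time. We also assume that a component consistent with a labeled point set can be found in polynomial time whenever one exists.

The *trace* of $c$ on a finite set $Z$ is $c\cap Z$. By extending labelings one point at a time, we can list all traces on $Z$ in polynomial time, with a representative component for each [5].

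A *cell* of $c_1,\dots,c_s$ is a maximal nonempty set of points that belong to the same components in this list. Put $D=2^{v+1}$. Sauer's lemma and Assouad's bound on the dual VC-dimension [2] give two facts:

- There are at most $(s+1)^D$ traces on any $s$ points.
- Any $s$ components have at most $(s+1)^D$ cells.

Hidden constants depend only on $v$ and on the two assumed subroutines.

A *bag* is a nonempty list of at most $n$ distinct points. A *pattern* $f$ consists of components $c_1,\dots,c_k$, a union $W$ of some of their cells, and a set $I\subseteq\{1,\dots,k\}$. It has $f(P)=+1$ exactly when both of the following hold.

1. No point of $P$ lies in $W$.
2. For every $i\in I$, some point of $P$ lies in $c_i$.

We call a point of $P\cap W$ a *witness*. The patterns of [20] have $W=X\setminus\bigcup_i c_i$ and $I=\{1,\dots,k\}$, and we call these *standard*. Other choices of $W$ allow, for example, components that the bag must avoid.

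Finite VC-dimension is necessary for learning, since standard one-component patterns on one-point bags are just the members of $\mathcal C$. A factor $\log n$ in the sample size is also necessary. Let $X$ consist of the finite sets of integers, and let $\mathcal C$ consist of the complements of single points of $X$. For $j\le\lfloor\log n\rfloor$, let the bag $P_j$ hold all subsets of $\{1,\dots,\lfloor\log n\rfloor\}$ that contain $j$. The standard pattern with component $X\setminus\{x\}$ accepts $P_j$ exactly when $j\notin x$. So $\lfloor\log n\rfloor$ bags are shattered, although $v=1$.

The next theorem, proved in the appendix, shows that our assumptions do not give a small exact representation by regions. A *region attribute* tests whether a bag meets a given subset of $X$.

**Theorem 2** *Let $\mathcal C$ be the lines of the plane $\mathbb F_q^2$, a class of VC-dimension 2. Let $k\le q/2$ and $n>kq$. Suppose every standard pattern is a Boolean function of at most $J$ attributes from a fixed family of $N$ region attributes. Then $N\ge (q/2J)^k$.*

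Thus either there are more than $\sqrt q/2$ relevant attributes, or there are at least $q^{k/2}$ attributes in all.

## 4. Our Algorithm for Learning Patterns

We first describe a negative label by a small set of tests, each of which inspects one component or a small part of the bag. We then show how to find an approximation to a useful test in polynomial time. Boosting completes the algorithm.

### 4.1. Shrinking a Bag

A component *separates* two points if it contains exactly one of them.

**Theorem 3** [10, 21] *Suppose any $u$ components have at most $(u+1)^D$ cells. Then any $s\ge2$ points can be ordered so that every component separates $O(s^{1-1/D}\log s)$ consecutive pairs. Given the traces on the points, such an order can be computed deterministically in polynomial time.*

Fix such an algorithm, and call its output on $P$ the *path* of $P$. Define $P/c$ to be the sub-bag consisting of the first point of the path together with both ends of every consecutive pair that $c$ separates. It depends on $c$ only through the trace $c\cap P$. We write $P/(e_1,\dots,e_t)$ for $(\cdots(P/e_1)\cdots)/e_t$, where a new path is computed at each step.

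Put $\beta=1-1/(2D)$. By Theorem 3 there is an integer constant $s_0$ such that $|P/c|\le\max\{s_0,|P|^\beta\}$. Induction gives

$$
|P/(e_1,\dots,e_i)|\le n_i:=\max\{s_0,\ n^{\beta^i}\}. \tag{4}
$$

**Lemma 1** *If $P$ contains a witness, then for every $t$ there are $i_1,\dots,i_t\in\{1,\dots,k\}$ such that $P/(c_{i_1},\dots,c_{i_t})$ contains a witness.*

**Proof:** It suffices to treat $t=1$. If the path starts in $W$, any index works. Otherwise let $x$ be the first point of the path in $W$. Its predecessor is outside $W$, so the two lie in different cells of $c_1,\dots,c_k$. Some $c_i$ separates them, and then $x\in P/c_i$. $\square$

Each round multiplies the number of index sequences by $k$, so we stop as early as we can.

- **Moderate bags** ($\log n\le k^2$). Let $t\ge0$ be least with $n^{\beta^t}\le k$. The remaining points are few enough to try one at a time.
- **Very large bags** ($\log n>k^2$). Let $t$ be least with $\beta^t\le1/k$. The remaining points are few enough that we can guess the traces of all $k$ components on them.

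In both cases $t=O(\tau)$. To see this, put $\lambda=\log n/\log k$. In the first case $t=O(\log(2+\lambda))$ and $\lambda\le k^2$. In the second, $t=O(\log k)$ and $\lambda\ge k$.

A *test* is a $\{0,1\}$-valued function of a bag, and it *fires* when its value is 1. The *ideal tests* of a pattern are the following.

- **(A)** For each $i\in I$: "$c_i$ misses $P$."
- **(B)** For moderate bags, for each $i_1,\dots,i_t$ and each $j\le\max\{s_0,k\}$: "the $j$th point of $P/(c_{i_1},\dots,c_{i_t})$ lies in $W$." If there is no $j$th point, the test does not fire.
- **(C)** For very large bags, for each $i_1,\dots,i_t$ and each cell $V\subseteq W$: "$P/(c_{i_1},\dots,c_{i_t})$ meets $V$."

Their number is at most

$$
K=k+k^t\max\{s_0,(k+1)^D\}=k^{O(\tau)}.
$$

By Lemma 1 and (4), $f(P)=-1$ exactly when some ideal test fires. We need only the following consequence.

$(\ast)$ *Ideal tests fire only on bags that $f$ rejects. In any sample in which $f$ rejects a fraction $p>0$ of the bags, some ideal test fires on a fraction at least $p/K$.*

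### 4.2. Finding a Weak Hypothesis

Test (B) still involves all $k$ components through $W$. We approximate $W$ using Haussler's packing theorem [15]. It states that, under any distribution on points, a family of components that pairwise differ with probability greater than $\rho$ has at most $e(v+1)(2e/\rho)^v$ members. Let $r$ be this bound for $\rho=1/(10kK)$.

The *candidate tests* are defined like the ideal tests, but with arbitrary components:

- **(A′)** "$e$ misses $P$."
- **(B′)** "The $j$th point of $P/(e_1,\dots,e_t)$ lies in $V$," where $V$ is a union of cells of at most $r$ components.
- **(C′)** "$P/(e_1,\dots,e_t)$ meets $V$," where $V$ is a cell of $k$ components.

Let $H$ consist of the two constant hypotheses and the hypotheses $1-2g$, where $g$ is a candidate test. This class does not depend on the sample.

The behavior of a candidate on $s$ bags is determined by the traces of at most $t+r+k$ components on $sn$ points, together with $j$ and the choice of cells. There are at most $2^{(r+1)^D}$ choices of cells in (B′) and at most $2^k$ in (C′). Hence

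$$
\log\Pi_H(s)\le A\log(sn),\qquad A=k^{O(\tau)}. \tag{5}
$$

By (2) and (5), there is an $m_0=k^{O(\tau)}\log n$ with the following property. With probability at least $7/8$, a sample of size $m_0$ estimates the correlation of every member of $H$ to within $1/(20K)$.

The weak learner draws $m_0$ examples and proceeds as follows.

1. Try both constants. Try (A′) with one representative $e$ of each trace on the sample points.
2. Build a search tree of depth $t$. Each node holds one sub-bag of every sample bag, and the root holds the bags themselves. At a node, list the traces on the union of *its own* sub-bags. For each representative $e$, create a child in which every sub-bag $Z$ is replaced by $Z/e$.
3. For moderate bags, do the following for each leaf and each $j$. Collect the $j$th points of the leaf's sub-bags, with multiplicity. Greedily choose a maximal family $R$ of components that pairwise differ on more than a fraction $\rho$ of these points. Let $V$ be the union of the cells of $R$ in which more collected points come from negative examples than from positive ones. Try the resulting test (B′).
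4. For very large bags, do the following for each leaf. Try (C′) for every $k$-tuple of representatives of the traces on the union of its sub-bags, and for every cell of that tuple that meets this union.
5. Return the tried hypothesis with the largest sample correlation.

**Lemma 2** *The weak learner runs in time polynomial in $k$ and $n$.*

**Proof:** By (4), a node at depth $i$ has at most $(m_0n_i+1)^D$ children. Since $\sum_{i\ge0}\beta^i=2D$, the number of leaves is at most

$$
\prod_{i<t}\big(2m_0s_0\,n^{\beta^i}\big)^D\le(2m_0s_0)^{Dt}\,n^{2D^2}.
$$

The logarithm of the first factor is $O(\tau^2\log k+\tau\log\log n)$. From $\tau\le\log(2+\lambda)$ we get $\tau^2=O(1+\lambda)$, and so $\tau^2\log k=O(\log k+\log n)$. Also $\tau\log\log n=O(\log n)$, because $\lambda\le\log n$. The tree therefore has polynomial size. The same estimates show that $m_0$, $K$ and $r$ are polynomial in $k$ and $n$, so Steps 1–3 take polynomial time.

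Step 4 tries at most $2^k(m_0s_0n^{1/k}+1)^{Dk}$ tests per leaf. The logarithm of this number is

$$
O(\log n+k\log^2k+k\log\log n).
$$

This is $O(\log n)$, because Step 4 is used only when $k<\sqrt{\log n}$. $\square$

**Lemma 3** *Suppose some pattern $f$ has error at most $1/(160K)$. Then with probability at least $3/4$, the weak learner returns a hypothesis of correlation at least $1/(20K)$.*

**Proof:** By Markov's inequality, with probability at least $7/8$ the sample error of $f$ is at most $1/(20K)$. Assume that this holds. By the choice of $m_0$, it suffices to show that some tried hypothesis has sample correlation at least $1/(10K)$.

If $|\widehat{\mathbb E}\,y|\ge1/(10K)$, a constant works. Otherwise at least $9/20$ of the labels are negative, so $f$ rejects at least $2/5$ of the sample. Define the *score* of a test by $\sigma(g)=-\widehat{\mathbb E}[y\,g(P)]$. By $(\ast)$, some ideal test $g$ fires on a fraction at least $2/(5K)$ of the sample. Whenever it fires, the label is negative unless $f$ errs. Hence

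$$
\sigma(g)\ge\frac2{5K}-\frac2{20K}=\frac3{10K}.
$$

We claim that the learner tries a test $g'$ with $\sigma(g')\ge1/(5K)$. If $g$ has type (A), Step 1 tries a test that agrees with $g$ on the sample.

Otherwise let $i_1,\dots,i_t$ be the indices of $g$. Descend the search tree, choosing at step $\ell$ the representative that has the same trace as $c_{i_\ell}$ on the current sub-bags. Since $Z/c$ depends only on $c\cap Z$, the leaf reached holds $P/(c_{i_1},\dots,c_{i_t})$ for every sample bag $P$. If $g$ has type (C), Step 4 tries a test at this leaf that agrees with $g$ on the sample.

If $g$ has type (B), consider Step 3 at this leaf with the index $j$ of $g$. By maximality of $R$, each $c_i$ differs from some $\tilde c_i\in R$ on at most a fraction $\rho$ of the collected points. Substitute $\tilde c_i$ for $c_i$ in a Boolean formula for $W$. This gives a union of cells of $R$ that differs from $W$ on at most a fraction $k\rho=1/(10K)$ of those points. Its test has score at least $1/(5K)$. The set $V$ chosen in Step 3 maximizes the score among unions of cells of $R$, which proves the claim.

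The hypothesis $1-2g'$ has sample correlation

$$
\widehat{\mathbb E}\,y+2\sigma(g')\ge-\frac1{10K}+\frac2{5K}>\frac1{10K}.\qquad\square
$$

### 4.3. Combining the Weak Hypotheses

The full algorithm draws $m$ examples. It runs the booster of Theorem 1 with $\theta=1/(20K)$, once for each $\alpha=2^j\epsilon/8<1$ with $j\ge0$. In each round it calls the weak learner on the booster's distribution, and computes the correlation of the answer under that distribution. It repeats the call until this correlation is at least $\theta$, and abandons the run after $O(\log(K/\epsilon\delta))$ failures. It outputs the completed majority vote with the least sample error, or a constant if every run was abandoned.

**Theorem 4** *Let $\mathcal C$ be as in Section 3 and $\tau$ as in (1). The algorithm runs in time polynomial in $k$, $n$, $1/\epsilon$ and $\log(1/\delta)$. Given*

$$
m=\frac{k^{O(\tau)}}{\epsilon}\left(\log\frac n\epsilon\,\log\frac1\epsilon+\log\frac1\delta\right)
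$$

*examples from any distribution on labeled bags, with probability at least $1-\delta$ it outputs a hypothesis of error at most $k^{O(\tau)}\,\mathrm{opt}+\epsilon$.*

**Proof:** Fix a pattern of error at most $\mathrm{opt}+\epsilon/(5120K)$, and let $\hat\eta$ be its sample error. By a Chernoff bound, with probability at least $1-\delta/3$,

$$
\hat\eta\le2\,\mathrm{opt}+\epsilon/(1280K).
$$

Let $\alpha$ be the least number of the form $2^j\epsilon/8$, $j\ge0$, that is at least $160K\hat\eta$. Then $\alpha\le\epsilon/8+320K\hat\eta$.

Suppose $\alpha<1$. In the run with this $\alpha$, the fixed pattern has error at most $\hat\eta/\alpha\le1/(160K)$ under every distribution presented. By Lemma 3, the run is completed with probability at least $1-\delta/3$, and the output then has sample error at most $\alpha$. The last conclusion is trivial if $\alpha\ge1$.

The output is a majority of $O(K^2\log(1/\epsilon))$ members of $H$. By (5), the logarithm of the growth function of such majorities at $2m$ is $k^{O(\tau)}\log(1/\epsilon)\log(mn)$. For the stated $m$, inequality (3) with $a=\epsilon/4$ therefore has failure probability at most $\delta/3$. Outside the three failure events, the error is at most

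$$
2\alpha+\epsilon/4\le640K\hat\eta+\epsilon/2\le1280K\,\mathrm{opt}+\epsilon.
$$

The time bound follows from Lemma 2. $\square$

The factor $k^{O(\tau)}$ is always at most $k^{O(\log k)}$, whatever the bag size. It is also at most $\mathrm{poly}(k)\,n^\gamma$ for every fixed $\gamma>0$, because $O(\log(2+\lambda))\le O_\gamma(1)+\gamma\lambda$ and $k^\lambda=n$.

### 4.4. Classes of Finite Littlestone Dimension

For many classes a different way of shrinking needs only a constant number of rounds. Define the *rank* of a set $Z\subseteq X$ as follows. The empty set has rank $-1$, and a nonempty set has rank at least 0. The rank is at least $j+1$ if, for some component $c$, both $Z\cap c$ and $Z\setminus c$ have rank at least $j$.

The rank of $X$ is the Littlestone dimension [17] of the dual class, and it is finite exactly when the Littlestone dimension of $\mathcal C$ is finite. In this subsection we assume that it is at most a constant $L$, on which hidden constants may also depend.

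For example, let the components be the zero sets of the polynomials in an $L$-dimensional space over any field. If the rank of $X$ is at least $j$, then following the inside branch gives $j$ polynomials, each nonzero at some common zero of the earlier ones. They are linearly independent, so $j\le L$. This covers the lines of Theorem 2, uniformly in $q$.

For a bag $Z$ and a component $c$, at least one of $Z\cap c$ and $Z\setminus c$ has smaller rank than $Z$. Call it the *light side* of $c$, preferring $Z\cap c$ if both qualify. This is the dichotomy behind Littlestone's standard optimal algorithm [17]. Light sides can be computed in polynomial time by a recursion over traces of depth at most $L+1$.

**Lemma 4** *Given a bag $Z$, one can deterministically find one of the following in polynomial time:*

1. *a distribution $\mu_Z$ on $Z$ under which every light side has mass at most $1/(2k)$;*
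2. *a cover of $Z$ by at most $b=O(k\log^2k)$ light sides.*

**Proof:** The first alternative is a linear program. If it is infeasible, the minimax theorem gives a distribution on light sides that covers every point with probability greater than $1/(2k)$. Light sides are traces or complements of traces, so their primal and dual VC-dimensions are bounded. The $\epsilon$-net theorem [16], applied to the dual system, gives a cover of size $O(k\log k)$. For systems of bounded dual VC-dimension, the algorithm of Brönnimann and Goodrich [7] deterministically finds a cover of size $O(u\log 2u)$ whenever one of size $u$ exists. $\square$

A *selector* starts with $Z=P$ and makes a fixed sequence of at most $L$ moves. A move replaces $Z$ either by the light side of a specified component or by the $j$th set of the cover in Lemma 4, for a specified $j\le b$. The selector then divides $[0,1)$ into consecutive half-open intervals of lengths $\mu_Z(x)$, for $x\in Z$. It returns the point whose interval contains $u/(4n)$, for a specified $u\in\{0,\dots,4n-1\}$. If $Z$ becomes empty or an instruction does not apply, it returns nothing.

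**Lemma 5** *If $P$ contains a witness, there is a sequence of moves whose specified components all come from $c_1,\dots,c_k$, and after which at least a quarter of the values of $u$ return a witness.*

**Proof:** Fix a witness $x$, and keep it in $Z$ as follows. If Lemma 4 gives a cover, move to a set of the cover that contains $x$. If it gives a distribution and $x$ is on the light side of some $c_i$, move to that side. Every move lowers the rank, so after at most $L$ moves neither rule applies.

At that point $\mu_Z$ is defined, and $x$ is on the light side of no $c_i$. These $k$ light sides have total mass at most $1/2$. Every point of $Z$ outside them lies in the same cell as $x$, and hence is a witness. An interval of length $\ell$ contains at least $4n\ell-1$ of the numbers $u/(4n)$. The witnesses therefore receive at least $2n-n=n$ values of $u$. $\square$

**Theorem 5** *If $\mathcal C$ also has finite Littlestone dimension, then Theorem 4 holds with $\mathrm{poly}(k)$ in place of $k^{O(\tau)}$.*

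**Proof:** Replace the ideal tests (B) and (C) by the tests "the selector returns a point of $W$," taken over all selectors whose specified components come from $c_1,\dots,c_k$. There are at most $(k+b+1)^L$ move sequences. Choose a test of type (A) or a move sequence uniformly at random, and in the latter case choose $u$ uniformly. By Lemma 5, each rejected bag fires the resulting test with probability at least $1/K$, where now

$$
K=4\big(k+(k+b+1)^L\big)=\mathrm{poly}(k).
$$

Averaging gives $(\ast)$.

Let the candidates (B′) use arbitrary selectors, and drop (C′). A selector is specified by at most $L$ components and $O(\log kn)$ further bits, so (5) holds with $A=\mathrm{poly}(k)$. Its behavior on the sample depends only on these bits and on the traces of its components. We can therefore replace Step 2 by a list of at most $4n\big((m_0n+1)^D+b+1\big)^L$ selectors that exhibits every behavior. This takes polynomial time. Apply Step 3 to the points returned by each listed selector, and omit Step 4. The proof of Lemma 3 for types (A) and (B), and the proof of Theorem 4, now apply with the new $K$ and $A$. $\square$

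## 5. Concluding Remarks

The two assumptions that let one enumerate the components are enough to learn patterns in polynomial time, with a sample size logarithmic in the bag size. Neither convexity nor a decomposition of the complement is required.

Our results also give expected mistake bounds of the kind sought in [20]. Suppose we retrain after trial $s$ on all examples seen so far, with $\delta=1/s$ and the smallest $\epsilon$ that Theorem 4 allows. Summing the error bounds over $T\ge2$ trials gives at most

$$
k^{O(\tau)}\big(T\cdot\mathrm{opt}+\log^2T\,\log(nT)\big)
$$

mistakes in expectation. This is polylogarithmic in $T$ when some pattern is correct.

The main remaining question is whether $\mathrm{poly}(k,\log n)$ examples suffice in polynomial time for every VC class. Our extra factor comes from the $k^t$ index sequences of Lemma 1. Removing it by this method would require a way to discard early guesses once later ones have been made. It would also be interesting to reduce the factor in front of $\mathrm{opt}$, and to obtain absolute mistake bounds on finite domains.

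## Appendix

Point-line incidence over finite fields is a known obstruction to distal decompositions [12]. Theorem 2 is a quantitative form of this obstruction for patterns.

**Proof of Theorem 2:** Fix $k$ lines, not necessarily distinct. Let $U$ be their union and $W$ its complement. The bag $U$ is accepted, while $U\cup\{x\}$ is rejected for every $x\in W$. One of the pattern's at most $J$ attributes must distinguish these two bags, so its region contains $x$ and misses $U$. Hence $W$ is a union of at most $J$ of the regions. Since $|W|\ge q^2-kq\ge q^2/2$, some region has at least $q^2/(2J)$ points and misses all $k$ lines.

Now fix any set $S$ of at least $q^2/(2J)$ points, and let $\ell$ be a uniformly random line. A point lies on $\ell$ with probability $1/q$. Two distinct points both lie on it with probability $1/(q(q+1))<1/q^2$. Thus $Y=|S\cap\ell|$ satisfies $\mathbb EY\ge q/(2J)$ and $\mathrm{Var}\,Y\le\mathbb EY$. Chebyshev's inequality gives $\Pr[Y=0]\le2J/q$.

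So $k$ independent random lines all miss $S$ with probability at most $(2J/q)^k$. By the first paragraph, every $k$-tuple of lines misses some region of this size. The union bound gives $N(2J/q)^k\ge1$. $\square$
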